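# Deep Reinforcement Learning by Convex Optimization: Geometric Convergence to the Exact Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning for deterministic nonlinear systems with continuous states and actions, when the optimal $Q$-function is a two-layer ReLU network with parameters $w^\star$. Gattami (2024) proposed a convex optimization method for this problem and bounded its limiting parameter error by $\mathcal O(\rho)$, where $\rho$ is a regularization parameter. We give an algorithm, built from convex programs and a finite search, that has no limiting error. If the initial states cover the state space at a fixed resolution within every window of a fixed number of episodes, then after $k$ episodes of fixed length, for all large $k$,
$$\|w^{(k)}-w^\star\|\le Ce^{-k/C}.$$
This holds for every discount factor below one, every width and arbitrary dynamics, without Bellman completeness or a good initial guess. We also prove that the geometric rate is optimal: every algorithm needs $\Omega(\log(1/\varepsilon))$ transitions to reach accuracy $\varepsilon$, even with a noiseless simulator. Geometric convergence of the $Q$-function extends to ReLU networks of any depth, and a slower rate holds for stable undiscounted problems.

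## 1. Introduction

### 1.1. Background

Let an unknown system evolve as $x_{t+1}=f(x_t,u_t)$, and let the controller pay $\sum_{t\ge1}\gamma^{t-1}c(x_t,u_t)$. Optimal actions minimize the function $Q^\star$ that solves the Bellman equation
$$Q^\star(x,u)=c(x,u)+\gamma V^\star(f(x,u)),\qquad V^\star(x)=\inf_uQ^\star(x,u).\tag{1}$$

Representing $Q^\star$ to accuracy $\varepsilon$ on a grid in $d$ dimensions takes on the order of $\varepsilon^{-d}$ points. If $Q^\star$ is a neural network, it has finitely many parameters, and one may hope to do much better.

There are two obstacles. A Bellman update shrinks the error only by the factor $\gamma$, and fitting a network to the updated values can enlarge it by more. Also, an infinite horizon has no last step from which exact values can be propagated backwards.

### 1.2. Related Work

Pilanci and Ergen (2020) turned the training of regularized two-layer ReLU networks into a convex program by enumerating activation patterns. Gattami (2024) solves this program after each episode. The main theorem there states that, under a Gram matrix condition on the data and for a long enough horizon, the parameters converge to within $C\rho$ of $w^\star$.

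Gaur et al. (2023) use the same reformulation with finitely many actions and obtain sample complexity $\tilde{\mathcal O}(\varepsilon^{-2})$, up to approximation errors. Zhang et al. (2023) prove local convergence of deep $Q$-networks, with an error that decays as the inverse square root of the sample size. Haußmann et al. (2026) give polynomial rates for fitted $Q$-iteration with continuous actions. These three papers allow random transitions, which we do not.

For deterministic systems with a finite horizon, Wen and Van Roy (2017) and Du et al. (2020) give bounds in terms of the eluder dimension. Yang et al. (2019) obtain polynomial rates under Lipschitz assumptions.

The closest result on exact learning is that of Huang et al. (2021), who recover two-layer $Q$-functions of deterministic systems by backward induction. They need a finite horizon, a simulator, and linearly independent hidden weights, so the width is at most the input dimension. Their bound is polynomial in the dimension, whereas ours is not. We need none of these three conditions, and we show that their conclusion, exact recovery from a bounded number of samples, fails for our discounted problem.

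Several of our tools have precedents. The exploration rule is a variant of optimistic constraint propagation (Wen and Van Roy, 2017) and of delayed $Q$-learning (Strehl et al., 2006). Learning a correction to the current estimate in stages is familiar from variance-reduced value iteration (Sidford et al., 2018). Hidden units are read off from jumps of the gradient, as in network extraction (Rolnick and Kording, 2020; Carlini et al., 2020). Our partition resembles the layer-adapted meshes of numerical analysis.

### 1.3. Contributions

Our main result, Theorem 1, replaces the bound $C\rho$ by a bound that tends to zero geometrically. It also covers the case where $Q^\star$ is only close to a network.

The idea is as follows. When the parameters are known to accuracy $\delta$, the error of the network varies quickly only in slabs of width $\mathcal O(\delta)$ around its kinks. A partition refined in these slabs resolves the error to a small fraction of $\delta$, and its number of cells does not depend on $\delta$. Each further digit of accuracy therefore costs the same number of episodes.

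Theorem 2 is a matching lower bound in $\varepsilon$. Theorem 3 treats networks of any depth, and Theorem 4 treats $\gamma=1$. Both the algorithm and the excitation condition differ from those of Gattami (2024). Section 3 shows that a Gram matrix condition alone cannot suffice for any algorithm.

### 1.4. Notation

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$, $B(o,r)$ | Euclidean norm, closed ball |
| $\lVert a\rVert$ | $\lvert a(0)\rvert+\lvert\nabla a\rvert$, for an affine function $a$ |
| $\lVert\cdot\rVert_\infty$ | supremum norm on the state-action space |
| $(\alpha)_+$ | $\max(\alpha,0)$ |
| $\operatorname{osc}_C e$ | $\sup_Ce-\inf_Ce$ |
| $h$-dense in $A$ | having a point within distance $h$ of every point of $A$ |

On the unit ball, an affine function $a$ is bounded by $\|a\|$ and is $\|a\|$-Lipschitz. Conversely, $\|a\|\le|a(o)|+2|\nabla a|$ whenever $|o|\le1$.

## 2. Episodic Learning of the Exact Network with Convex Optimization

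Let $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be compact convex sets with nonempty interiors. Put $d=n+m$ and $z=(x,u)$, and scale so that $Z=\mathcal X\times\mathcal U$ lies in the unit ball. The map $f:Z\to\mathcal X$ is arbitrary, and $c$ is bounded and nonnegative. Except in Theorem 4, we take $\gamma\in(0,1)$. Then (1) has a unique bounded solution, and it is nonnegative.

**Networks.** Since $(\alpha)_+=(\alpha+|\alpha|)/2$, every two-layer ReLU network can be written on $Z$ as
$$Q(z,w)=w_0(z)+\sum_{j=1}^M\sigma_j|w_j(z)|,\qquad\sigma_j\in\{-1,1\},\tag{2}$$
with affine functions $w_j$. We merge units that have the same hyperplane $\{w_j=0\}$, and we absorb into $w_0$ the units that are affine on $Z$. The remaining hyperplanes are distinct and meet the interior of $Z$.

For networks of equal width, $\|w-w'\|$ is the minimum of $\sum_{j=0}^M\|w_j-w_j'\|$ over the replacements $w_j\to-w_j$ ($j\ge1$) and the renumberings of hidden units that match the signs $\sigma_j$. Clearly $\|Q(\cdot,w)-Q(\cdot,w')\|_\infty\le\|w-w'\|$.

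Throughout, $R\ge\max(100,d)$ is such that $Z$ contains a ball of radius $1/R$. We call $w^\star$ **$R$-regular** if:

- $M\le R$ and $\sum_{j=0}^M\|w_j^\star\|\le R$;
- $|\nabla w_j^\star|\ge1/R$ for $j\ge1$;
- each hyperplane $H_j=\{w_j^\star=0\}$ has a point $o_j$ such that $B(o_j,1/R)$ lies in $Z$ and meets no other $H_i$.

Every network is $R$-regular for all large $R$, so this is not a genericity assumption.

The learner is given $R$ and a bound $\nu\ge\|Q^\star-Q(\cdot,w^\star)\|_\infty$. Set
$$h=R^{-8},\qquad q=\Big\lceil\frac{R^{10}}{1-\gamma}\Big\rceil,\qquad\delta_s=\max\{R^{1-5s},q\nu\},\qquad\tau_s=\frac{4R\delta_s}{q}.$$

**Excitation.** The initial states are chosen by the environment, possibly adversarially. Divide the episodes into consecutive *sweeps*, where a sweep ends as soon as its initial states are $h/3$-dense in $\mathcal X$. Let $S_k$ be the number of sweeps completed in the first $k$ episodes.

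Fix maximal $h/3$-separated subsets of $\mathcal X$ and of $\mathcal U$. The points of their product are called *targets*. By volume comparison, there are at most $(1+6/h)^d$ targets.

**Tiles.** Given $w$ and $\delta>0$, cut the interior of $Z$ by the hyperplanes
$$z_i=p/q\quad(1\le i\le d),\qquad w_j(z)=p\delta/q\quad(j\ge1),\qquad p\in\mathbb Z,\ |p|\le q.\tag{3}$$
The closures of the resulting regions are the *cells*. They are convex, they cover $Z$, and $Q(\cdot,w)$ is affine on each of them. A *tile* is a pair $(C,\varphi)$, where $C$ is a cell and
$$\varphi=Q(\cdot,w)+p\delta/q,\qquad p\in\mathbb Z,\ |p|\le2q.\tag{4}$$
Let $\mathcal H(w,\delta)$ be the set of all tiles. The learner keeps a subset $\mathcal H$ and, in state $x$, solves
$$\min_{(C,\varphi)\in\mathcal H}\ \min_{u:\,(x,u)\in C}\varphi(x,u).\tag{5}$$
Each inner problem minimizes an affine function over a compact convex set.

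**Training.** The routine Fit receives labelled points $(z,y)$. A finite search, specified in Section 4.3, first produces affine functions $\hat\theta_1,\dots,\hat\theta_M$ that locate the kinks approximately. Call a point *safe* if $|\hat\theta_j(z)|>R^{-2}$ for all $j$. Fit then solves the linear program
$$\min_{a_0,\dots,a_M\text{ affine}}\ \max_{(z,y):\,z\text{ safe}}\Big|a_0(z)+\sum_{j=1}^M\operatorname{sgn}(\hat\theta_j(z))\,a_j(z)-y\Big|.\tag{6}$$
It returns $w_0=a_0$, $\sigma_j=\operatorname{sgn}(\nabla a_j\cdot\nabla\hat\theta_j)$ and $w_j=\sigma_ja_j$.

---

**Algorithm 1: Episodic Learning with Adapted Tiles**

Input $\gamma,R,\nu,T$. Set the stage counter $s=0$, $w=0$ (no hidden units) and $\mathcal H=\mathcal H(w,\delta_0)$. Declare all targets open.

For episode $k=1,2,\dots$:

1. Observe $x_1$. If some open target $(\bar x,\bar u)$ has $|x_1-\bar x|\le h/3$, select one, set $u_1=\bar u$, and call the episode a *probe*. Otherwise obtain $u_1$ from (5).
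2. For $t=1,\dots,T$:
   - Apply $u_t$, and observe $c(x_t,u_t)$ and $x_{t+1}$.
   - Solve (5) at $x_{t+1}$, obtaining $u_{t+1}$ and a tile $(C_{t+1},\varphi_{t+1})$.
   - Set $v_{t+1}=(\varphi_{t+1}(x_{t+1},u_{t+1}))_+$ and $y_t=c(x_t,u_t)+\gamma v_{t+1}$.
3. For $2\le t\le T$, delete $(C_t,\varphi_t)$ from $\mathcal H$ if $y_t>v_t+\tau_s$.
4. If the episode is a probe and nothing was deleted, store $(x_1,u_1)$ with label $y_1$ and close the selected target.
5. If all targets are closed, let $w$ be the output of Fit on the stored points. Increase $s$ by one, set $\mathcal H=\mathcal H(w,\delta_s)$, erase the stored points and reopen all targets.
6. Set $w^{(k)}=w$.

---

We can now state the main result.

**Theorem 1.** *Let $w^\star$ be $R$-regular, and let $\|Q^\star-Q(\cdot,w^\star)\|_\infty\le\nu\le1/q$. Put $N=(6Rq)^{d+1}$, and run Algorithm 1 with*
$$T\ge\frac{9\ln R}{1-\gamma}.$$
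*Whenever $S_k\ge N$, the network $w^{(k)}$ has exactly $M$ hidden units, and*
$$\|w^{(k)}-w^\star\|\le\max\Big\{R^{\,1-5\lfloor S_k/N\rfloor},\ \frac{2R^5\nu}{1-\gamma}\Big\}.\tag{7}$$
*In particular, if $\nu=0$ and the sweeps have bounded length, then $w^{(k)}\to w^\star$ geometrically.*

The proofs of all theorems are given in Sections 4–6.

**Remark 1.** Gattami (2024) defines $w^\star$ by a Bellman equation containing a projection onto the networks of all widths. These form a dense subspace of the continuous functions, so a continuous function has a nearest network only if it is itself a network. For continuous $f$, that setting is therefore our case $\nu=0$. More generally, if $Q(\cdot,w^\star)$ satisfies (1) up to a uniform residual $\zeta$, the contraction property gives $\nu=\zeta/(1-\gamma)$ as a valid bound.

**Remark 2.** If the initial states are independent draws from a distribution with full support, the sweep lengths are independent and identically distributed with finite mean. Then $S_k/k$ has a positive limit, and for $\nu=0$ convergence is almost surely geometric.

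**Remark 3.** The horizon, the resolution $h$ and the sizes of all convex programs are independent of the desired accuracy. For fixed $d$, the constant $N$ is polynomial in $R$ and $1/(1-\gamma)$. It is very large, and we have not optimized the exponents. Exponential dependence on $d$ already occurs in bandit problems with one ReLU unit (Dong et al., 2021).

With $\nu=0$, a learner that may choose its initial states reaches accuracy $\varepsilon$ after $\mathcal O(\log(1/\varepsilon))$ transitions. This order cannot be improved.

**Theorem 2.** *Let $\gamma\in(0,1)$, $\mathcal X=\mathcal U=[0,\frac12]^2$, $f(x,u)=u$ and $x^\circ=(\frac12,0)$. There are constants $R$ and $a>0$, depending only on $\gamma$, with the following property. Let a possibly randomized algorithm observe $K\ge1$ transitions and their costs at adaptively chosen points of $Z$, and then output an action $\hat u$. Then there is a cost $c\ge0$ for which $Q^\star$ is an $R$-regular two-layer network and*
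$$\Pr\big[Q^\star(x^\circ,\hat u)-V^\star(x^\circ)\ge e^{-aK}\big]\ge\tfrac13.$$

A greedy action for $Q(\cdot,w)$ is suboptimal by at most $2\|w-w^\star\|$, so the lower bound also applies to the parameters.

Next, let $Q^\circ$ be a ReLU network of any depth. Let $\ell_1,\dots,\ell_P$ be the distinct affine functions with which it agrees on open subsets of $Z$. The hyperplanes $\{\ell_i=\ell_j\}$ cut $Z$ into closed convex *chambers*, and on each chamber $Q^\circ$ equals one $\ell_i$.

Call $Q^\circ$ **piecewise $R$-regular** if $P\le R$, $\|\ell_i\|\le R$, $\|\ell_i-\ell_j\|\ge1/R$ for $i\ne j$, and every chamber contains a ball of radius $1/R$. Again, every network qualifies for large $R$. The weights of a deep network need not be identifiable, so we measure the error of the function.

**Theorem 3.** *Let $Q^\circ$ be piecewise $R$-regular, let $\|Q^\star-Q^\circ\|_\infty\le\nu\le1/q$, and let $T$ be as in Theorem 1. Put $N=(6R^2q)^{d+1}$. With the cells and the training step of Section 6.1, Algorithm 1 produces functions $Q^{(k)}$ such that $\|Q^{(k)}-Q^\circ\|_\infty$ is at most the right side of (7) whenever $S_k\ge N$.*

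For $\gamma=1$ we use a stability condition of the kind found in relaxed dynamic programming (Lincoln and Rantzer, 2006). It makes $V^\star$ decay exponentially along optimal trajectories.

**Theorem 4.** *Let $\gamma=1$, and let $Q^\star=Q(\cdot,w^\star)\ge0$ solve (1), with $w^\star$ $R$-regular. Suppose that $V^\star(x)\le\kappa c(x,u)$ on $Z$ for some $\kappa\ge1$. Run Algorithm 1 with $\nu=0$, using in stage $s$ the values*
$$T_s=2+\lceil\kappa\ln(\kappa R^{9+5s})\rceil,\qquad q_s=\lceil R^{10}(T_s+2\kappa^2)\rceil$$
*in place of $T$ and $q$. Then $\|w^{(k)}-w^\star\|\le\varepsilon$ after $\mathcal O(\log^{d+2}(1/\varepsilon))$ sweeps, whose episodes have length $\mathcal O(\log(1/\varepsilon))$. The constants depend only on $R$, $d$ and $\kappa$.*

## 3. An Example

This example explains the excitation condition. Take $\mathcal X=\mathcal U=[-\frac12,\frac12]$ and
$$x_{t+1}=u_t/2,\qquad c(x,u)=|x|+|u|+g(x).$$
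Here $g$ is either zero or a nonnegative tent function supported in an interval $I\subset(\frac14,\frac12)$. Substitution in (1) gives
$$Q^\star(x,u)=|x|+g(x)+(1+\gamma/2)|u|,$$
which is a two-layer network in both cases.

All states after the first lie in $[-\frac14,\frac14]$. If the initial states avoid $I$, the observations therefore do not depend on $g$, and no algorithm can approach $w^\star$ in both cases. This remains true when the inputs make the Gram matrix of the vectors $(1,x_t,u_t)$ well conditioned. Some covering condition on the initial states is thus necessary.

## 4. Proof of Theorem 1

Write $Q^\circ=Q(\cdot,w^\star)$ and $z_t=(x_t,u_t)$. We analyze one stage, with parameters $\delta$ and $\tau=4R\delta/q$, and then iterate.

### 4.1. The tiles

Call a tile $(C,\varphi)$ *good* if $0\le Q^\star-\varphi\le\tau$ on $C$.

**Lemma 1.** *Suppose that $\nu\le\delta/q$, and that either $\|w-w^\star\|\le\delta$ or $(w,\delta)=(0,R)$. Then every cell carries a good tile, and every tile satisfies $Q^\star-\varphi\le4\delta$. There are at most $(4q+1)(6Rq)^d$ tiles.*

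*Proof.* Put $e=Q^\circ-Q(\cdot,w)$, so that $|e|\le\delta$. We claim that
$$\operatorname{osc}_Ce\le3R\delta/q\quad\text{for every cell }C.\tag{8}$$
Cells have diameter at most $\sqrt d/q$. If $(w,\delta)=(0,R)$, then $e$ is $\delta$-Lipschitz, and (8) follows.

Otherwise, align the units and put $b_j=w_j^\star-w_j$, so that $\sum_j\|b_j\|\le\delta$. Then
$$e=b_0+\sum_{j=1}^M\sigma_j\psi(w_j,b_j),\qquad\psi(\alpha,\beta)=|\alpha+\beta|-|\alpha|.$$
The function $\psi$ is 2-Lipschitz in $\alpha$ and 1-Lipschitz in $\beta$. For $|\beta|\le\delta$, it is constant in $\alpha$ on each of the half-lines $\alpha\ge\delta$ and $\alpha\le-\delta$. By (3), on a given cell $w_j$ either stays in one of these half-lines or varies by at most $\delta/q$. Hence $\operatorname{osc}_Ce\le(2M+\sqrt d)\delta/q$, which proves (8).

It follows that $e^\star=Q^\star-Q(\cdot,w)$ satisfies $|e^\star|\le2\delta$ and $\operatorname{osc}_Ce^\star\le(3R+2)\delta/q$. The first bound gives $Q^\star-\varphi\le4\delta$ for all tiles. The integer $p=\lfloor q\inf_Ce^\star/\delta\rfloor$ is allowed in (4), and its tile satisfies $0\le Q^\star-\varphi\le(3R+3)\delta/q\le\tau$ on $C$.

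Finally, (3) lists at most $2R(2q+1)\le5Rq$ hyperplanes, and $L$ hyperplanes cut $\mathbb R^d$ into at most $(L+1)^d$ regions. ∎

### 4.2. The episodes

**Lemma 2.** *Under the conclusions of Lemma 1, no good tile is deleted during the stage. In every episode without deletions,*
$$0\le Q^\star(z_1)-y_1\le\frac{\tau}{1-\gamma}+4\gamma^T\delta.$$

*Proof.* Suppose that all good tiles are present at the start of an episode. They cover $Z$, so (5) is feasible, and its value at $x$ is at most $Q^\star(x,u)$ for every $u$. Since $V^\star\ge0$, we obtain
$$g_t:=V^\star(x_t)-v_t\ge0\qquad(2\le t\le T+1).$$
By (1), $Q^\star(z_t)-y_t=\gamma g_{t+1}\ge0$. If $(C_t,\varphi_t)$ is good, then
$$y_t\le Q^\star(z_t)\le\varphi_t(z_t)+\tau\le v_t+\tau,$$
so it is not deleted. The first claim follows by induction over the episodes.

If nothing is deleted, then for $2\le t\le T$,
$$g_t\le Q^\star(z_t)-v_t\le Q^\star(z_t)-y_t+\tau=\gamma g_{t+1}+\tau.\tag{9}$$
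Moreover, $g_{T+1}\le Q^\star(z_{T+1})-\varphi_{T+1}(z_{T+1})\le4\delta$. Iterating (9) and using $Q^\star(z_1)-y_1=\gamma g_2$ proves the second claim. ∎

### 4.3. The training step

**Lemma 3.** *Let $\mathcal P$ be $h$-dense in $Z$, and let $B(o,r)\subset Z$ with $r\ge4h$. If $a$ is affine and $|a|\le\varepsilon$ on $\mathcal P\cap B(o,r)$, then $\|a\|\le5\varepsilon/r$.*

*Proof.* Write $\nabla a=|\nabla a|\xi$ with $|\xi|=1$. Choose points of $\mathcal P$ within $r/4$ of $o\pm\frac34r\xi$. They lie in the ball and are at least $r$ apart in the direction $\xi$. Thus $|\nabla a|\le2\varepsilon/r$, and $\|a\|\le\varepsilon+2|\nabla a|\le5\varepsilon/r$ because $r\le1$. ∎

We now specify the search used by Fit. Let $\mathcal P$ be the set of stored points, let $Y(z)$ be the label of a stored point nearest to $z$, and put $\eta=R^{-5}$.

A *candidate* is a pair $(o,\xi)$, where $o\in\mathcal P$ satisfies $B(o,\frac1{2R})\subset Z$ and $\xi$ belongs to a fixed finite $h$-dense subset of the unit sphere. Associate with it the function $\theta(z)=\xi\cdot(z-o)$ and the disc
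$$E=\{\theta=0\}\cap B\big(o,\tfrac1{4R}\big).$$
Accept $\theta$ if
$$|Y(z+\eta\xi)-2Y(z)+Y(z-\eta\xi)|>8R^{-7}\tag{10}$$
for all $z$ in a finite $\eta$-dense subset of $E$. The $\hat\theta_j$ are a maximal family of accepted functions with $\min_\pm\|\hat\theta_i\pm\hat\theta_j\|>\frac1{2R}$ for $i\ne j$.

We use the plank theorem of Bang (1951): if a Euclidean ball is covered by finitely many slabs, then their widths sum to at least its diameter.

**Lemma 4.** *If $\mathcal P$ is $h$-dense in $Z$ and all labels are within $\varepsilon\le R^{-7}$ of $Q^\circ$, then Fit returns $M$ hidden units, and $\|w-w^\star\|\le R^3\varepsilon$.*

*Proof.* Let $\theta_j=w_j^\star/|\nabla w_j^\star|$ be the signed distance to $H_j$. We have $\|Y-Q^\circ\|_\infty\le\varepsilon+Rh\le2R^{-7}$. The second differences of $Y$ and $Q^\circ$ therefore differ by at most $8R^{-7}$.

*Every kink is found.* Fix $j$, and take a candidate with $|o-o_j|\le h$ and $|\xi-\nabla\theta_j|\le h$. Then $\|\theta-\theta_j\|\le3h$, so $|\theta_j|\le3h$ on $E$. All points in (10) lie in $B(o_j,1/R)$, where the other units are affine. The second difference of $Q^\circ$ thus has absolute value
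$$2|\nabla w_j^\star|\,\big(\eta|\nabla\theta_j\cdot\xi|-|\theta_j(z)|\big)_+\ge\frac{\eta-6h}{R}>16R^{-7}.$$
So $\theta$ is accepted.

*Only kinks are found.* Let $\theta$ be accepted. At each tested point $z$, the function $Q^\circ$ is not affine on the segment between $z-\eta\xi$ and $z+\eta\xi$. Hence $z$ is within $\eta$ of some $H_j$, and the sets $\{|\theta_j|\le2\eta\}$ cover $E$.

Consider only those sets that meet $E$, and let $\mu_j$ be the norm of the component of $\nabla\theta_j$ orthogonal to $\xi$. If $\mu_j>0$, the $j$th set cuts a slab of width $4\eta/\mu_j$ out of the hyperplane $\{\theta=0\}$. There are at most $R$ sets, and $E$ has diameter $\frac1{2R}$. So either some $\mu_j$ vanishes, or the plank theorem gives a $j$ with $4\eta/\mu_j\ge\frac1{2R^2}$. In both cases, for some $j$,
$$\mu_j\le8R^{-3},\qquad|\theta_j(o)|\le2\eta+\frac{\mu_j}{4R}\le R^{-3}.$$
For a suitable sign, $|\xi\pm\nabla\theta_j|\le2\mu_j$. Therefore $\|\theta\pm\theta_j\|\le33R^{-3}\le R^{-2}$.

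Evaluation at $o_j$ shows that $\|\theta_i\pm\theta_j\|\ge1/R$ for $i\ne j$. Since $2R^{-2}<\frac1{2R}<\frac1R-2R^{-2}$, the maximal family has exactly one member for each kink. After renumbering and changing the signs of some $w_j^\star$, we have
$$\|\hat\theta_j-\theta_j\|\le R^{-2}\qquad(1\le j\le M).$$

*The linear program is stable.* At safe points, $\hat\theta_j$ and $w_j^\star$ have the same sign. Hence the choice $a_0^\star=w_0^\star$, $a_j^\star=\sigma_j^\star w_j^\star$ has objective value at most $\varepsilon$ in (6). For a minimizer, the errors $b_j=a_j-a_j^\star$ satisfy
$$\Big|b_0(z)+\sum_{i=1}^M\operatorname{sgn}(\theta_i(z))\,b_i(z)\Big|\le2\varepsilon\tag{11}$$
at all safe stored points.

The two balls $B\big(o_j\pm\frac1{2R}\nabla\theta_j,\frac1{4R}\big)$ lie in $Z$ and have distance at least $\frac1{4R}$ from every $H_i$. All their points are therefore safe. On each ball, the expression inside the absolute value in (11) is affine, with norm at most $40R\varepsilon$ by Lemma 3.

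These two affine functions differ by $2b_j$. Consequently $\|b_j\|\le40R\varepsilon$ for $j\ge1$, and then $\|b_0\|\le40R(M+1)\varepsilon$. If $M=0$, the last bound follows by applying Lemma 3 to any ball of radius $1/R$ in $Z$. In total,
$$\sum_{j=0}^M\|b_j\|\le40R(2M+1)\varepsilon\le R^3\varepsilon.$$
Finally, $\sigma_j^\star\nabla a_j\cdot\nabla\hat\theta_j\ge\frac1{2R}-R^{-4}>0$. So $\sigma_j=\sigma_j^\star$, and the lemma follows. ∎

### 4.4. Iterating the stages

We show by induction that the hypotheses of Lemma 1 hold at the start of stage $s$, with $\delta=\delta_s$. The inequality $\nu\le\delta_s/q$ holds by definition, and $(w,\delta_0)=(0,R)$ at the start of stage 0.

At the end of stage $s$, each target $(\bar x,\bar u)$ has a stored point $(x_1,\bar u)$ with $|x_1-\bar x|\le h/3$. The stored points are therefore $h$-dense in $Z$. Since $\gamma^T\le e^{-(1-\gamma)T}\le R^{-9}$, Lemma 2 shows that their labels differ from $Q^\circ$ by at most
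$$\frac{4R\delta_s}{q(1-\gamma)}+4\gamma^T\delta_s+\nu\le9R^{-9}\delta_s\le R^{-8}\delta_s\le R^{-7}.$$
By Lemma 4, the new parameters satisfy
$$\|w-w^\star\|\le R^{-5}\delta_s=\max\{R^{1-5(s+1)},R^{-5}q\nu\}\le\delta_{s+1}.\tag{12}$$
This closes the induction.

It remains to count episodes. Each probe deletes a tile or closes a target. A stage therefore ends after at most
$$(4q+1)(6Rq)^d+(1+6/h)^d\le N$$
probes.

Every sweep contains a probe. Otherwise a target that is open at the start of the sweep would stay open throughout it, and some initial state of the sweep would trigger a probe.

Hence at least $\lfloor S_k/N\rfloor$ stages are complete after $k$ episodes. Now (7) follows from (12) and $q\le2R^{10}/(1-\gamma)$. ∎

## 5. Proof of Theorem 2

We construct uniformly regular networks $Q_\delta$ whose optimal action is $(\delta,0)$. The corresponding costs differ from the cost for $\delta=0$ only on thin strips, and a single observation can test only boundedly many scales of $\delta$. In this section, subscripts on $x$ and $u$ denote coordinates.

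Put $J=\lceil4/\gamma\rceil$ and $\beta=1+J/2$, so that $\beta\ge1+2/\gamma$. For $1\le i\le2J+1$, let $L_i(u)=u_1-iu_2$. For $t\ge0$, define on $[0,\frac12]^2$ the functions
$$A_t=\sum_{i=1}^{2J+1}(-1)^{i+1}(L_i-t)_+,$$
$$G_t=A_t+\sum_{i\text{ even}}\big[(L_i-t)_+-(L_i/2-t)_+\big],$$
$$\tilde G_t=A_t+\sum_{i\text{ even}}\frac{(\beta L_i-t)_+-(L_i-t)_+}{J}.$$
We need two properties.

**(a)** $G_t(u)=\tilde G_t(u)$ unless $L_i(u)/2<t<\beta L_i(u)$ for some even $i$. Indeed, the $i$th terms of the last two sums both equal $L_i/2$ when $t\le L_i/2$, and both vanish when $t\ge\beta L_i$. In particular, $G_0=\tilde G_0$.

**(b)** For fixed $x$, the piecewise linear function $t\mapsto\tilde G_t(x)$ has slopes in $[-2,0]$. Indeed, $L_1\ge L_2\ge\cdots$, so the alternating sum $A_t$ has slope $0$ or $-1$. Each of the other $J$ terms has slope $0$ or $-1/J$.

Let $\Lambda=(2J+1)(J+1)$, and let $D$ be a constant to be chosen. For $0\le\delta\le\frac14$, define
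$$Q_\delta(x,u)=G_\delta(u)+\Lambda u_2+\gamma^{-1}\tilde G_{u_1}(x)+D.$$
This is a two-layer network, with hyperplanes

- $L_i(u)=\delta$ for odd $i$, and $L_i(u)=2\delta$ for even $i$;
- $L_i(x)=u_1$ for all $i$, and $\beta L_i(x)=u_1$ for even $i$.

At $\delta=0$ these are distinct and meet the interior of $Z$. The parameters are continuous in $\delta$, so there are $R$ and $\bar\delta\in(0,\frac14]$ such that $Q_\delta$ is $R$-regular for all $\delta\in[0,\bar\delta]$.

We compute $V_\delta(x)=\min_uQ_\delta(x,u)$. Since
$$G_\delta=\sum_{i\text{ odd}}(L_i-\delta)_+-\sum_{i\text{ even}}(L_i/2-\delta)_+$$
is $\Lambda$-Lipschitz in $u_2$, the function $Q_\delta$ is nondecreasing in $u_2$. On the edge $u=(t,0)$,
$$G_\delta(t,0)=(J+1)(t-\delta)_+-J(t/2-\delta)_+.$$
This vanishes for $t\le\delta$ and has slope at least $\beta>2/\gamma$ for $t>\delta$. By (b), the minimum is attained at $u=(\delta,0)$, and
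$$V_\delta(x)=\gamma^{-1}\tilde G_\delta(x)+D.$$
At $x^\circ$, the slope in (b) equals $-1$ on $[0,\frac12]$. Since $1/\gamma\ge1$ and $\beta-1/\gamma\ge1$, we also get
$$Q_\delta(x^\circ,u)-V_\delta(x^\circ)\ge|u_1-\delta|.\tag{13}$$

Define $c_\delta(x,u)=Q_\delta(x,u)-\gamma V_\delta(u)$. This contains the additive term $(1-\gamma)D$, so one large $D$ makes every $c_\delta$ nonnegative. We fix this $D$ before choosing $R$. By construction, $Q_\delta$ solves (1) for the cost $c_\delta$ and $f(x,u)=u$. Furthermore,
$$c_\delta(x,u)-c_0(x,u)=G_\delta(u)-\tilde G_\delta(u).$$

Consider the $3JK$ values $\delta=\bar\delta(2\beta)^{-p}$, $1\le p\le3JK$. Each open interval in (a) contains at most one of them, so one observation distinguishes $c_0$ from at most $J$ of these costs. A whole run under $c_0$ distinguishes it from at most $JK$.

By averaging, there is one value $\delta$ for which, with probability at least $2/3$, the run under $c_0$ visits only points where $c_\delta=c_0$. On that event, the runs under $c_0$ and $c_\delta$ with the same random seed return the same $\hat u$.

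The number $\hat u_1$ is at distance at least $\delta/2$ from $0$ or from $\delta$. By (13), under one of the two costs the suboptimality is at least $\delta/2$ with probability at least $1/3$. Finally, $\delta/2\ge\frac12\bar\delta(2\beta)^{-3JK}\ge e^{-aK}$ for a suitable $a$. ∎

## 6. Proofs of Theorems 3 and 4

### 6.1. Networks of any depth

Lemma 2 and Section 4.4 use the form of the network only through Lemmas 1 and 4, so it suffices to replace these two. Stage 0 uses the same tiles as before, because $Q^\circ$ is bounded by $R$ and is $R$-Lipschitz. Suppose that the stored points are $h$-dense and that their labels have error at most $\varepsilon=R^{-8}\delta_s\le R^{-7}$.

*Finding the pieces.* For each stored point $o$ with $B(o,\frac1{2R})\subset Z$, use a linear program to find an affine function within $\varepsilon$ of all labels in this ball, if there is one.

The point $o$ lies in a chamber that contains a ball $B(o',1/R)$. Shrink that ball towards $o$ by the factor $\frac1{6R}$. The result is a ball of radius $\frac1{6R^2}$, contained both in the chamber and in $B(o,\frac1{2R})$. By Lemma 3, any function found is within $60R^2\varepsilon\le R^3\varepsilon$ of the piece used on that chamber.

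Conversely, for each chamber, a stored point within $h$ of its $o'$ does yield such a function. Hence a maximal subfamily with mutual distances above $\frac1{2R}$ can be numbered $\hat\ell_1,\dots,\hat\ell_P$ so that
$$\|\hat\ell_i-\ell_i\|\le R^3\varepsilon\le R^{-4}.$$

*Assembling the pieces.* Call a stored point $z$ *clear* if the numbers $\hat\ell_i(z)$ differ pairwise by more than $R^{-3}$. At a clear point they have the same order as the $\ell_i(z)$, and the one nearest to the label belongs to the active piece. The learner therefore knows
$$I(z)=\{i:\ell_i(z)\ge Q^\circ(z)\}.$$

Every chamber contains a clear point. Indeed, for $i\ne j$ the function $a=\ell_i-\ell_j$ does not change sign on $B(o',1/R)$. So $|\nabla a|\le R|a(o')|$, and $1/R\le\|a\|\le3R|a(o')|$. At a stored point within $h$ of $o'$, it follows that
$$|\hat\ell_i-\hat\ell_j|\ge\frac1{3R^2}-2Rh-2R^{-4}>R^{-3}.$$

Define $F(\alpha)=\max_{z\text{ clear}}\min_{i\in I(z)}\alpha_i$ for $\alpha\in\mathbb R^P$. Then $Q^\circ=F(\ell_1,\dots,\ell_P)$. This is the max-min representation of Ovchinnikov (2002), and we include the short argument.

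On the chamber of $z$, we have $\min_{i\in I(z)}\ell_i=Q^\circ$. For any other $z'\in Z$, restrict $Q^\circ$ to the segment from $z$ to $z'$ and subtract its chord. Some linear piece of the result has nonpositive slope and touches zero: either the first piece, or the piece arriving at the next zero. The corresponding $\ell_i$ satisfies $i\in I(z)$ and $\ell_i(z')\le Q^\circ(z')$. So $\min_{i\in I(z)}\ell_i\le Q^\circ$ everywhere, which proves the representation.

Fit returns $\hat Q=F(\hat\ell_1,\dots,\hat\ell_P)$. Since $F$ is 1-Lipschitz in the maximum norm, $\|\hat Q-Q^\circ\|_\infty\le R^3\varepsilon$.

*The cells.* Suppose that $\max_i\|\hat\ell_i-\ell_i\|\le\delta$. Replace the second family in (3) by
$$\hat\ell_i-\hat\ell_j=p\delta/q,\qquad i<j,\ |p|\le2q,$$
omitting equations that do not define hyperplanes, and use $\hat Q$ in (4). There are at most $3R^2q$ hyperplanes in all. Tiles and targets together thus number at most $(6R^2q)^{d+1}$.

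On a cell the order of the $\hat\ell_i$ is fixed, so $\hat Q=\hat\ell_j$ there for one $j$. Put $b_i=\ell_i-\hat\ell_i$ and $e=Q^\circ-\hat Q$, and let $\chi$ be truncation to $[-\delta,\delta]$. The map $F$ commutes with adding a common constant to all coordinates and with applying $\chi$ to all coordinates. Since $|e|\le\delta$, on the cell we have
$$e=\chi(e)=F\Big(\big(\chi(\hat\ell_i-\hat\ell_j+b_i)\big)_{i\le P}\Big).$$
If $\hat\ell_i-\hat\ell_j\ge2\delta$ throughout the cell, or $\le-2\delta$ throughout, the $i$th argument is constant. Otherwise it varies by at most $(1+\sqrt d)\delta/q$. Thus (8) holds, and the rest of the proof of Lemma 1 supplies the good tiles and the bound $4\delta$.

The induction of Section 4.4, applied to $\max_i\|\hat\ell_i-\ell_i\|$, now proves Theorem 3. ∎

### 6.2. The undiscounted case

Lemma 1, the survival of good tiles and inequality (9) do not use $\gamma<1$. Consider an episode of stage $s$ without deletions, and write $T=T_s$ and $\tau=4R\delta_s/q_s$.

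For $2\le t\le T$, we have $c(z_t)+v_{t+1}\le v_t+\tau$ and $c(z_t)\ge V^\star(x_t)/\kappa\ge v_t/\kappa$. Hence $v_{t+1}\le(1-1/\kappa)v_t+\tau$. Since $v_2\le R$,
$$v_T\le Re^{-(T-2)/\kappa}+\kappa\tau.$$
Using $v_T,v_{T+1}\ge0$, we also have $g_T\le V^\star(x_T)\le\kappa c(z_T)\le\kappa(v_T+\tau)$. By (9),
$$\begin{aligned}
0\le Q^\star(z_1)-y_1&\le(T-2)\tau+g_T\\
&\le(T+2\kappa^2)\tau+\kappa Re^{-(T-2)/\kappa}\le5R^{-9}\delta_s.
\end{aligned}$$

The induction of Section 4.4 therefore applies, and the error after $s$ stages is at most $R^{1-5s}$. Stage $s$ has at most $(6Rq_s)^{d+1}=\mathcal O((s+1)^{d+1})$ probes, and every sweep contains a probe. Summing over the first $\mathcal O(\log(1/\varepsilon))$ stages proves Theorem 4. ∎

## 7. Conclusions

When the optimal $Q$-function of a deterministic discounted problem is a two-layer ReLU network, episodes of fixed length and convex programs of fixed size suffice to converge to its exact parameters. With recurrently covering initial states, accuracy $\varepsilon$ costs $\mathcal O(\log(1/\varepsilon))$ transitions, and no algorithm improves this order in the worst case. The same upper bound holds for the $Q$-function at any depth.

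Our algorithm needs noiseless observations and known bounds $R$ and $\nu$, and its constants are far too large for practical use. It remains open whether the exponential dependence on the dimension can be confined to an initial phase, and whether the undiscounted case admits a geometric rate.
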